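# Scatteredness in Kemeny Rank Aggregation: Asymptotically Tight Exponents under ETH and SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A list of consensus rankings offers a real choice only if its members are far from one another. Arrighi, Fernau, Lokshtanov, de Oliveira Oliveira and Wolf gave a parameterized algorithm that finds $r$ rankings at pairwise Kendall-Tau distance at least $s$, each with Kemeny score within $\delta$ of the optimum. It keeps one counter for every pair of rankings. For $n$ candidates, $\delta=0$, and fixed $r$ and unanimity width, it therefore takes time $n^{\binom r2+O(1)}$.

We show that this exponent is asymptotically optimal, including its leading constant, under the Strong Exponential Time Hypothesis. For every $\varepsilon>0$ and all sufficiently large even $r$, time $O(n^{(1-\varepsilon)\binom r2})$ is then impossible even for **two voters and unanimity width one**. For large odd $r$, the same holds with twelve voters and width at most two. The two-voter problem is also W[1]-hard in $r$, and it has no $f(r)n^{o(r^2)}$ algorithm under the Exponential Time Hypothesis (ETH). These bounds carry over to pairwise distant perfect matchings, minimum vertex covers and shortest paths in graphs of pathwidth two. Finally, under ETH, the factor $\delta^{O(r)}$ of the same algorithm is optimal already for three voters and width one.

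## 1 Introduction

An optimization model rarely records everything that matters to its user. Research on *diversity of solutions* responds by asking for several good solutions that differ substantially, so that the user can make the final selection [4]. Diversity may be measured by the sum of the pairwise distances or by their minimum, which is called *scatteredness*. Only the second measure guarantees that no two of the proposed solutions are nearly the same.

In Kemeny Rank Aggregation (KRA), the input is a list of $m$ votes on $n$ candidates, and a ranking is good if its total Kendall-Tau distance to the votes is small. Arrighi et al. [3] studied the task of finding $r$ rankings, each within $\delta$ of the optimum, with scatteredness at least $s$ and sum of distances at least $d$. Their structural parameter is the *unanimity width* $w$, the pathwidth of the graph of candidate pairs on which the voters are not unanimous. Their algorithm runs in time

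$$O\big((w!\cdot\delta)^{O(r)}\cdot s^{r^2}\cdot d\cdot n\cdot\log(n^2m)\big).\tag{1}$$

Rankings that differ throughout their length have distance $\Omega(n)$. When such rankings are wanted and $w$ is small, the factor $s^{r^2}$ is the bottleneck. It comes from storing all $\binom r2$ pairwise distances, which looks wasteful. An election of small width offers only a few local choices, and it offers the same choices to every ranking. If the optimal rankings form a Hamming cube, integer programming removes the factor altogether (Remark 18). In this work, we ask how much of it can be removed in general.

### 1.1 Our Contribution

We call the case $\delta=d=0$ **Scattered KRA**. Here the algorithm of [3] stores $\binom r2$ counters with values in $\{0,\dots,s\}$. One may assume $s\le wn$, since two optimal rankings differ only on non-unanimous pairs. For fixed $r$, $w$ and $m$, the running time is thus $n^{\binom r2+O(1)}$.

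Our main result is that, under the Strong Exponential Time Hypothesis (SETH), the best possible exponent is $(1\pm o(1))\binom r2$ as $r\to\infty$ (Theorem 15). For even $r$, the hard elections have two linear votes and unanimity width one, and the positions of each candidate in the two votes differ by at most two. With one linear vote, or with width zero, the optimal ranking is unique. For odd $r$, we use twelve votes and width at most two.

Second, the two-voter problem at width one is W[1]-hard in $r$ and has no $f(r)n^{o(r^2)}$ algorithm under ETH (Theorem 13). Hence $s$ cannot be dropped from the parameters of [3] unless FPT = W[1]. Both theorems extend to several graph problems on graphs of pathwidth two (Corollary 17).

Finally, a much shorter reduction shows that, under ETH, the factor $\delta^{O(r)}$ in (1) cannot be replaced by $\delta^{o(r)}$ (Theorem 20).

The main difficulty is symmetry. Our elections encode nothing but a list of integers, and a solution assigns to each integer an arbitrary balanced cut of the set of $r$ rankings. No part of the election can address a particular ranking or pair of rankings. We overcome this by proving that, for large even $r$, every linear map sending balanced cuts to balanced cuts, in suitably centered coordinates, comes from a permutation of the rankings. This yields integers that force a labeled copy of *every* balanced cut. We then use these labels to store a SAT assignment in almost all of the $\binom r2$ distances.

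### 1.2 Related Work

De et al. [9] showed that, for several parameterizations, finding rankings that are merely distinct costs little more than finding one. Brightwell and Massow [6] proved that deciding whether a general partial order has two distant linear extensions is NP-complete. Shida et al. [18] proved W[1]-hardness, in the number of solutions, for diverse string problems.

The closest lower bound we know is due to Funayama, Kobayashi and Uno [12]. They showed that finding $r$ pairwise distant shortest paths is W[1]-hard in $r$ on graphs of pathwidth four. Their reduction from bin packing uses two paths per bin, so it yields an exponent at most linear in $r$. Corollary 17 gives a quadratic exponent on graphs of pathwidth two.

Bin packing with $k$ bins was studied by Jansen et al. [15] and by Bringmann, Dürr and Węgrzycki [7]. The latter proved that the exponent is $\Omega(k)$ under ETH and left its leading constant under SETH open. We use these results only in Section 7. Our SETH bound relies on linear dependencies among cuts that have no counterpart among bins, and it does not settle their question.

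Several of our tools are borrowed. The counting argument in Section 3 is the equality case of Plotkin's bound [17], and tight counting of this kind also appears in [12]. Lemma 7 is a degree-two case of the junta theorem of Filmus and Ihringer [11], for which we include a direct proof. Bookkeeping digits, a default bin for unused items, and the reuse of digit positions appear in [7, 15]. Testing equality with a sum of squares goes back to Behrend [5] and underlies the reductions in [1, 2].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The letter $f$ denotes a computable function, not always the same one. All votes and rankings are linear orders, so our lower bounds also apply when partial votes are allowed.

The *Kendall-Tau distance* $\operatorname{KT-dist}(\pi,\pi')$ counts the pairs of candidates that $\pi$ and $\pi'$ order differently. The *Kemeny score* of a ranking is the sum of its distances to the votes, and a ranking is *optimal* if its score is minimum. A pair of candidates is *disputed* if two votes order it differently. The other pairs form the *unanimity order*. The *unanimity width* is the pathwidth of the graph of disputed pairs.

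> **Problem name:** Diverse Kemeny Rank Aggregation (Diverse-KRA)
>
> **Given:** A list of $m$ votes on $n$ candidates, and $r,\delta,s,d\in\mathbb N$.
>
> **Output:** Are there $r$ distinct rankings, each with score at most $\delta$ above the optimum, whose $\binom r2$ pairwise distances are all at least $s$ and add up to at least $d$?

ETH states that 3-SAT on $N$ variables has no $O(2^{\eta N})$ algorithm for some $\eta>0$. SETH states that for every $\eta>0$ there is a $q\ge3$ such that $q$-SAT has no $O(2^{(1-\eta)N})$ algorithm [13]. We use the following known results.

**Theorem 1.**

(a) [8, 10] *Deciding whether an $N$-vertex graph has a $\kappa$-clique is W[1]-hard in $\kappa$. Under ETH it has no $f(\kappa)N^{o(\kappa)}$ algorithm.*

(b) [13, 14] *For all $q$ and $\eta>0$ there is a $\Delta\ge1$ with the following property. In time $2^{\eta N}N^{O(1)}$, a $q$-CNF on $N$ variables can be written as a disjunction of at most $2^{\eta N}$ $q$-CNFs on the same variables, in each of which every variable shares a clause with at most $\Delta$ others.*

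(c) [7, 15] *Bin packing with $M$ items and $k$ bins of capacity $T$ is W[1]-hard in $k$, even with unary numbers. Under ETH it has no $2^{o(M)}T^{o(k)}$ algorithm, even when factors depending only on $k$ are ignored.*

The next lemma separates digits. We apply it to vectors entry by entry.

**Lemma 2.** *Let $B\ge2$ and $y_1,\dots,y_k$ be integers, and let $y_0$ be real. If $|y_j|\le B-1$ for all $j<k$ and $\sum_{j=0}^kB^jy_j=0$, then all $y_j$ are zero.*

*Proof.* If $j\ge1$ were the largest index with $y_j\neq0$, then $|B^jy_j|\ge B^j>(B-1)\sum_{i<j}B^i$, so the sum could not vanish. Hence $y_1=\dots=y_k=0$, and then $y_0=0$. ∎

## 3 Equidistant Cuts

In this section, we introduce a numerical problem and reduce it to Scattered KRA. Throughout Sections 3–5, $r\ge4$ is even.

Let $\mathrm{Bal}$ be the set of $x\in\{\pm1\}^r$ with $\sum_jx_j=0$. For $x\in\mathrm{Bal}$, define a vector indexed by the unordered pairs of $[r]$:

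$$u(x)_{jk}=(r-1)x_jx_k+1 .$$

Let $U=\{u(x):x\in\mathrm{Bal}\}$. The entries of these vectors have absolute value at most $r$, and $u(x)=u(y)$ if and only if $y=\pm x$. Since $\sum_{k\ne j}x_jx_k=-1$, we have

$$\sum_{k\neq j}u(x)_{jk}=0\quad\text{for every }j.\tag{2}$$

All entries of $\sum_{u\in U}u$ are equal by symmetry, so (2) gives $\sum_{u\in U}u=0$.

> **Problem name:** Equidistant Cuts (EC)
>
> **Given:** An even number $r$ and positive integer weights $a_1,\dots,a_M$.
>
> **Output:** Are there $u_1,\dots,u_M\in U$ with $\sum_ia_iu_i=0$?

**Alternating rankings.** For each weight $a_i$, create candidates $c_{i,0},\dots,c_{i,a_i}$. The *reference order* sorts all candidates lexicographically. A ranking *inverts* a pair if it disagrees with the reference order on that pair.

The pairs $\{c_{i,j-1},c_{i,j}\}$ with $j\in[a_i]$ are the *links* of *path* $i$. A link is odd or even according to its index $j$. There are $E=\sum_ia_i$ links and at most $2E$ candidates.

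For any set of pairwise disjoint links, exactly one ranking inverts these links and no other pair. On the other hand, a ranking that inverts two adjacent links also inverts the pair of their outer endpoints, which is not a link.

Let $\alpha$ invert exactly the odd links, and let $\beta$ invert exactly the even links. A ranking is *alternating* if it inverts only links and agrees on each path with either $\alpha$ or $\beta$.

For the rest of this section, multiply all weights by $r-1$, which does not change the answer to EC. Then $a_i\ge3$, and

$$s=\frac{Er}{2(r-1)}$$

is a positive integer.

**Lemma 3.** *The following statements are equivalent.*

1. *The EC instance is a YES-instance.*
2. *There are $r$ alternating rankings at pairwise distance at least $s$.*
3. *There are $r-1$ alternating rankings at pairwise distance at least $s$.*

*Proof.* Given $x^1,\dots,x^M\in\mathrm{Bal}$, let $\pi_j$ follow $\alpha$ on path $i$ if $x^i_j=1$, and $\beta$ otherwise. Then

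$$\operatorname{KT-dist}(\pi_j,\pi_k)=\sum_ia_i\frac{1-x^i_jx^i_k}{2}=s-\frac1{2(r-1)}\sum_ia_iu(x^i)_{jk}.\tag{3}$$

So the first statement implies the second, which implies the third.

Now take $r-1$ rankings as in the third statement, and describe them by sign vectors $x^i\in\{\pm1\}^{r-1}$. Path $i$ contributes $a_i$ to at most $\frac r2(\frac r2-1)$ distances, with equality exactly when the entries of $x^i$ sum to $\pm1$. Since $E\cdot\frac r2(\frac r2-1)=s\binom{r-1}2$, equality holds for every path, and every distance equals $s$.

Append to each $x^i$ the sign that makes it balanced. By (3), the vector $\sum_ia_iu(x^i)$ vanishes on all pairs within $[r-1]$. By (2), it vanishes on the remaining pairs too. ∎

**Lemma 4.** *The election $(\alpha,\beta)$ has unanimity width one. It has $r$ optimal rankings at pairwise distance at least $s$ if and only if the EC instance is a YES-instance.*

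*Proof.* The disputed pairs are the links, and these form disjoint paths. The score of a ranking is $E$ plus twice the number of non-links that it inverts. So a ranking is optimal exactly when it inverts only links. In particular, alternating rankings are optimal, and Lemma 3 gives one direction.

Conversely, take $r$ optimal rankings at pairwise distance at least $s$, and let $t_e$ of them invert link $e$. Then

$$s\binom r2\le\sum_et_e(r-t_e)\le\frac{Er^2}4=s\binom r2 .$$

Thus $t_e=r/2$ for every link. No optimal ranking inverts two adjacent links, so each of the $r$ rankings inverts exactly one of any two adjacent links. All of them are therefore alternating, and Lemma 3 applies. ∎

For an odd number of rankings, we let the votes enforce alternation.

**Lemma 5.** *One can construct in polynomial time twelve votes, of unanimity width at most two, whose optimal rankings are exactly the alternating rankings.*

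*Proof.* We describe a vote by deleting some links and reversing each remaining piece of each path in place. For each $j\in\{0,1,2\}$, take four votes that delete the links with index congruent to $j$ modulo $3$. Then, for the first and for the last link of every path, choose one vote that keeps this link and delete it there as well.

An end link is now inverted by seven votes, and every other link by eight. A pair at distance two on a path is inverted by at most four votes, and all remaining pairs by none. Disputed candidates are at most two apart in the reference order, so the width is at most two.

Relative to the reference order, inverting a pair changes the score by $-2$ for an end link and by $-4$ for another link. The change is at least $4$ for a pair at distance two on a path, and it is $12$ otherwise.

Charge these changes to the inner candidates of the paths. Such a candidate receives $-2$ for each inverted link containing it. It also receives the change due to the pair of its two neighbors, if that pair is inverted. This accounts for all changes except those of size $12$.

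The charge of a candidate is nonnegative if neither or both of its links are inverted, and it is at least $-2$ otherwise. So the total change is at least $-2$ times the number of inner candidates. Equality holds precisely when no non-link is inverted and every inner candidate lies in exactly one inverted link. This describes the alternating rankings. ∎

## 4 A Rigid Family of Weights

In this section, we construct an EC instance that has only one solution, up to permuting $[r]$, and whose solution uses every vector of $U$.

An *even quadratic* is a polynomial $c_0+\sum_{a<b}c_{ab}x_ax_b$, where we put $c_{ba}=c_{ab}$. It is *Boolean* on a set if it takes only the values $\pm1$ there. The *cube* is the set of all sign vectors.

**Lemma 6.** *If an even quadratic is Boolean on the cube, then its coefficients lie in $\frac12\mathbb Z$ and their squares sum to $1$. In particular, at most four of them are nonzero.*

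*Proof.* Varying only $x_a$ and $x_b$ expresses $4c_{ab}$ as a signed sum of four values of the polynomial. This sum is an even integer. Evaluating at the all-ones vector then gives $c_0\in\frac12\mathbb Z$. The statement about squares is Parseval's identity. ∎

**Lemma 7.** *Let $r\ge290$. An even quadratic $g$ that is Boolean on $\mathrm{Bal}$ agrees on $\mathrm{Bal}$ with an even quadratic that is Boolean on the cube.*

*Proof.* For distinct $a,b,i,j$, put $\Gamma(a,b;i,j)=c_{ai}-c_{bi}-c_{aj}+c_{bj}$. Given a perfect matching of $[r]$ with edges $\{a_k,b_k\}$, substitute $x_{a_k}=z_k$ and $x_{b_k}=-z_k$. The result is an even quadratic that is Boolean on the cube of all $z$. Its coefficient of $z_kz_l$ is $\Gamma(a_k,b_k;a_l,b_l)$. Every matching extends to a perfect one. By Lemma 6, in any matching at most four pairs of edges have $\Gamma\ne0$.

Let $J_0$ be the union of a maximal family of disjoint quadruples with $\Gamma\neq0$. Then $|J_0|\le16$. Fix $o\notin J_0$. For each $i\in J_0$, choose a maximal family of disjoint pairs $\{a,b\}$ outside $J_0\cup\{o\}$ with $\Gamma(a,b;i,o)\ne0$. Each family has at most four pairs. Let $J$ consist of $J_0$, $o$ and the elements of all these pairs. Then $|J|\le16+1+16\cdot8=145$.

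Let $a,b\notin J$ be distinct. By maximality, $\Gamma(a,b;i,o)=0$ for all $i\notin\{a,b,o\}$. So $c_{ai}-c_{bi}$ has one value $\gamma$ for all $i\notin\{a,b\}$. For $x\in\mathrm{Bal}$, exchanging $x_a$ and $x_b$ therefore decreases $g$ by

$$\gamma(x_a-x_b)\sum_{i\ne a,b}x_i=-\gamma(x_a-x_b)(x_a+x_b)=0 .$$

Hence averaging $g$ over all permutations of $[r]\setminus J$ does not change it on $\mathrm{Bal}$. Using $x_a^2=1$, the average is a constant plus a quadratic form in the variables of $J$ and the sum $\sum_{a\notin J}x_a$. On $\mathrm{Bal}$, this sum equals $-\sum_{i\in J}x_i$. Substituting gives an even quadratic in the variables of $J$ alone. It is Boolean on the cube, because $|J|\le r/2$ and so every sign pattern on $J$ extends to a balanced vector. ∎

A *relabeling* is a map that sends $u$ to the vector $(u_{\sigma(i)\sigma(j)})_{ij}$, for a fixed permutation $\sigma$ of $[r]$. Relabelings are linear and invertible, and they preserve $U$.

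**Lemma 8.** *Let $r\ge290$. Every linear map $\Phi$ on the span of $U$ with $\Phi(U)\subseteq U$ is a relabeling.*

*Proof.* Define $g_{ij}$ on $\mathrm{Bal}$ by $\Phi(u(x))_{ij}=(r-1)g_{ij}(x)+1$. By linearity, $g_{ij}$ is an even quadratic whose average over $\mathrm{Bal}$ is $-1/(r-1)$. Since $\Phi(u(x))\in U$, it is Boolean on $\mathrm{Bal}$, and $g_{1i}g_{1j}=g_{ij}$ for distinct $i,j\ge2$.

By Lemma 7, we may take each $g_{ij}$ to be Boolean on the cube. By Lemma 6, it then involves at most eight variables. Each identity $g_{1i}g_{1j}=g_{ij}$ involves at most $24$ variables, so it holds on the whole cube.

The condition on the average of $g_{ij}$ reads $(r-1)c_0=\sum_{a<b}c_{ab}-1$. The right side has absolute value at most $3$, and $c_0\in\frac12\mathbb Z$. Therefore every $g_{ij}$ satisfies

$$c_0=0\qquad\text{and}\qquad\sum_{a<b}c_{ab}=1.\tag{4}$$

Put $h_i=g_{1i}$ for $i\ge2$. By (4), the products $h_ih_j=g_{ij}$ have mean zero on the cube. So the $r-1$ functions $h_i$ are orthonormal.

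We claim that each $h=h_k$ is a single monomial. There are only $28<r-1$ monomials $x_ax_b$ on eight variables, so some $h_i$ involves a variable $x_a$ that $h$ does not. Write $\partial g=(g|_{x_a=1}-g|_{x_a=-1})/2$, and put

$$\ell=\partial h_i,\qquad \ell'=\partial g_{ik}=h\ell .$$

These are nonzero linear forms with half-integer coefficients and values in $\{0,\pm1\}$. Each therefore has the shape $\pm x_b$ or $(\pm x_b\pm x_c)/2$. They also have the same zeros on the cube.

If $\ell=\pm x_b$, then $\ell'=\pm x_c$ for some $c$, and $h=\pm x_bx_c$. If $\ell=(\pm x_b\pm x_c)/2$, then $\ell'=\pm\ell$. In this case $h$ is constant on the half of the cube where $\ell\ne0$. Since $h$ is Boolean with mean zero, it takes the opposite value on the other half, and again $h=\pm x_bx_c$. By (4), $b\ne c$ and the sign is positive. This proves the claim.

The monomials $h_2,\dots,h_r$ correspond to $r-1$ distinct edges on $[r]$. Any two of these edges meet, because $h_ih_j$ has degree two. More than three pairwise intersecting edges form a star. Hence $h_i=x_{\sigma(1)}x_{\sigma(i)}$ for a permutation $\sigma$, and $g_{ij}=x_{\sigma(i)}x_{\sigma(j)}$. ∎

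**Lemma 9.** *For every even $r\ge290$, one can compute positive integers $(\omega_u)_{u\in U}$ such that $\sum_u\omega_uu=0$, and every map $\phi:U\to U$ with $\sum_u\omega_u\phi(u)=0$ is a relabeling.*

*Proof.* Let $\mathcal R=\{\omega\in\mathbb Q^U:\sum_u\omega_uu=0\}$. For each $\phi$, let $\mathcal R_\phi$ be the subspace of $\mathcal R$ on which $\sum_u\omega_u\phi(u)=0$. If $\mathcal R_\phi=\mathcal R$, then $\phi$ preserves all linear dependencies in $U$. It then extends to a linear map, and it is a relabeling by Lemma 8.

The other maps $\phi$ give finitely many proper subspaces of $\mathcal R$. The positive vectors form a relatively open subset of $\mathcal R$, which contains the all-ones vector. So some positive vector avoids all these subspaces, and we scale it to be integral. The required property is decidable, so such a vector can be found by enumeration. ∎

## 5 Encoding Constraint Satisfaction

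From now on, $r\ge290$. We first use Lemma 9 to prescribe the cut that a weight receives.

For $F\subseteq[r]$, let $\chi(F)$ be the $0/1$ vector that marks the pairs with exactly one element in $F$. Fix $x^0\in\mathrm{Bal}$, and call $F$ *admissible* if $\emptyset\ne F\ne[r]$ and $\sum_{j\in F}x^0_j=0$. Flipping the signs of $x^0$ on an admissible set gives another balanced vector.

> **Problem name:** Cut Selection
>
> **Given:** A vector $x^0\in\mathrm{Bal}$, an integer $T\ge1$, and $G$ classes. Class $g$ consists of an admissible set $F_g$ and a nonempty set $A_g$ of integers from $[-T,T]$, called its options.
>
> **Output:** Are there $z_g\in A_g$ with $\sum_{g=1}^Gz_g\chi(F_g)=0$?

**Lemma 10.** *A Cut Selection instance with $M$ options in total can be transformed into an equivalent EC instance with the same $r$ and total weight at most $f(r,G)\,MT$. The time needed is polynomial in this bound.*

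*Proof.* Let $u_0=u(x^0)$. For $g\in[G]$, let $u_g=u(x)$, where $x$ is $x^0$ flipped on $F_g$. Then $u_g\ne u_0$. Put

$$B=2G+1,\qquad L=TB^{G+1},\qquad L_g=L+TB^g .$$

For each $g$ and $z\in A_g$, create an *option item* of weight $L_g+z$. These weights and the numbers $L_g$ lie in $[L,2L]$. Let $W\le2LM$ be the total weight of the option items. Define

$$t_{u_0}=W-\sum_gL_g,\qquad t_u=\sum_{g:\,u_g=u}L_g\quad\text{for }u\ne u_0 .$$

Since $\sum_gL_g\le2W$, we have $\sum_u|t_u|\le3W$. Let $K=4rW+1$. For each $u\in U$, create a *frame item* of weight $K\omega_u-t_u>0$. The total weight of all items is $K\sum_u\omega_u$, which satisfies the claimed bound.

Suppose that frame item $u$ receives $\phi(u)\in U$ and option item $(g,z)$ receives $u_{g,z}\in U$. This is a solution of EC exactly when

$$K\sum_u\omega_u\phi(u)=\sum_ut_u\phi(u)-\sum_{g,z}(L_g+z)u_{g,z}.$$

The entries on the right have absolute value at most $4rW<K$. So in a solution both sides vanish, and $\phi$ is a relabeling. After applying its inverse to the whole solution, we may assume that $\phi$ is the identity. The condition for a solution then becomes

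$$\sum_{g,z}(L_g+z)(u_{g,z}-u_0)=\sum_gL_g(u_g-u_0).$$

If $x$ differs from $x^0$ exactly on $F$, then $(u(x)-u_0)_{ij}=-2(r-1)x^0_ix^0_j\,\chi(F)_{ij}$. Dividing each entry by its factor, we obtain the equivalent condition

$$\sum_{g,z}(L_g+z)\chi_{g,z}=\sum_gL_g\chi(F_g),\tag{5}$$

where each $\chi_{g,z}$ may be zero or $\chi(F)$ for any admissible $F$.

A solution $(z_g)$ of Cut Selection satisfies (5) with $\chi_{g,z_g}=\chi(F_g)$ and all other $\chi_{g,z}$ zero.

Conversely, assume (5). Each entry on the right is at most $2GL$, so in each entry at most $2G$ of the vectors $\chi_{g,z}$ have a one. Put

$$y_0=\frac1T\sum_{g,z}z\chi_{g,z},\qquad y_g=\sum_z\chi_{g,z}-\chi(F_g)\quad(g\in[G]),\qquad y_{G+1}=\sum_{g=1}^Gy_g .$$

The entries of $y_0,\dots,y_G$ have absolute value at most $2G$, and (5) says that $\sum_{j=0}^{G+1}B^jy_j=0$. By Lemma 2, all $y_j$ vanish.

Any two nonzero cuts of a complete graph share an edge, because the edges of a nonzero cut form a connected spanning subgraph. Hence $y_g=0$ forces exactly one $\chi_{g,z}$ to be nonzero, say for $z=z_g$, and this vector equals $\chi(F_g)$. Now $y_0=0$ says that $\sum_gz_g\chi(F_g)=0$. ∎

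**Layouts.** We next encode a constraint satisfaction problem (CSP) with domain $\{0,\dots,Q-1\}$ and arity at most $q$, where $q\ge2$. A constraint consists of a set $X$ of variables, its *scope*, and a list of allowed assignments to $X$. We assume that there is at least one constraint, and that the scopes are nonempty and distinct.

A subset of a grid $[t]\times[k]$ is *thin* if it has at most one point in each of the $t$ rows. Intuitively, grid points are rankings, and each variable is stored in one digit of a number associated with a pair of rankings.

**Definition 11.** A *$(t,k,P)$-layout* of a CSP gives each variable $v$ a *layer* $p(v)\in\{0,\dots,P-1\}$ and a thin pair $e(v)\subseteq[t]\times[k]$, subject to two conditions.

- **L1.** Distinct variables in the same layer have distinct pairs.
- **L2.** For every scope $X$, the set $S_X=\bigcup_{v\in X}e(v)$ is thin, and each $v\in X$ is the only variable of its layer whose pair is contained in $S_X$.

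In the next lemma, the exponent depends on the number of layers and not on the number of variables.

**Lemma 12.** *Let $t$ and $r$ be even, with $r\ge\max\{290,(t+2)(k+1)+2\}$. A CSP with a $(t,k,P)$-layout can be transformed into an equivalent EC instance with this value of $r$ and total weight at most $f(r,P)\,Q^{P+q+2}$. The time needed is polynomial in this bound, with an absolute exponent.*

*Proof.* If some constraint allows no assignment, we output the NO-instance with a single weight. Otherwise we construct an instance of Cut Selection.

*The cuts.* Add two rows to the grid, and fix a thin pair $e^*$ in the new rows. Identify the grid points with elements of $[r]$, and give each row one further element of $[r]$, its *partner*. Let $x^0$ equal $(-1)^i$ on row $i$ and $-(-1)^i$ on its partner. These entries sum to zero, because $t+2$ is even. A positive even number of elements remain. We give them balanced signs and call one of them $o$.

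For a nonempty thin set $S$, let $F_S$ consist of $S$ and the partners of the rows that meet $S$. This set is admissible. Put $D_S=\chi(F_S)$.

The indicator vector of $F_S$ is the sum of those of the sets $F_{\{a\}}$ with $a\in S$. Moreover, $\chi(F)_{ij}=(\mathbf 1_F(i)-\mathbf 1_F(j))^2$ is a quadratic form in the indicator vector. Expanding it gives

$$D_S=\sum_{e\subseteq S,\ |e|=2}D_e-(|S|-2)\sum_{a\in S}D_{\{a\}}.\tag{6}$$

For a thin pair $e=\{a,b\}$, define the linear functional $\lambda_e(y)=(y_{ao}+y_{bo}-y_{ab})/2$. Since $o\notin F_S$,

$$\lambda_e(D_S)=1\text{ if }e\subseteq S,\qquad\lambda_e(D_S)=0\text{ otherwise}.\tag{7}$$

*The classes.* Each class $g$ uses the set $F_{S_g}$ for a thin set $S_g$. We describe an option by its digits $z[0],\dots,z[P]$, which represent the integer $\sum_pz[p]B^p$ for a base $B$ chosen below. Unspecified digits are zero.

Let $m_v$ be the number of scopes containing $v$, and put $H=2r\sum_vm_v$. Call $(e^*,P)$ and all combinations $(e(v),p(v))$ *reserved*. There are three kinds of classes.

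1. Each scope $X$ has a *constraint class* with set $S_X\cup e^*$. Each allowed assignment $\xi$ gives an option with $z[p(v)]=\xi(v)$ for $v\in X$, and $z[P]=\sum_{v\in X}\xi(v)^2$. By L2, the variables of $X$ lie in distinct layers, so this is well defined.
2. Each variable $v$ has a *variable class* with set $e(v)\cup e^*$. Each domain value $\theta$ gives an option with $z[p(v)]=-m_v\theta$ and $z[P]=-m_v\theta^2$.
3. For each $p\in\{0,\dots,P\}$ and each thin set $S$ of size one or two such that $(S,p)$ is not reserved, there is a *slack class* with set $S$. Its digit $z[p]$ may be any integer of absolute value at most $HQ$ if $p<P$, and at most $HQ^2$ if $p=P$.

By L1, there are at most $Pr^2$ variables. So $H$ and the number $G$ of classes are bounded in terms of $r$ and $P$. Put $B=GHQ+1$. There are at most $f(r,P)Q^q$ options, each of absolute value at most $f(r,P)Q^{P+2}$. Lemma 10 now gives the claimed size and running time.

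By Lemma 2, a choice of options solves Cut Selection if and only if

$$\sum_gz_g[p]\,D_{S_g}=0\qquad\text{for }p=0,\dots,P.\tag{8}$$

*Soundness.* Suppose that (8) holds. Let $\xi_X$ and $\theta_v$ be the choices in the constraint and variable classes. Apply $\lambda_{e(v)}$ to equation $p(v)$. By (7), no slack class contributes. By L1, no variable class other than that of $v$ contributes. If the class of $X$ contributes, then $X$ contains a variable of layer $p(v)$ and $e(v)\subseteq S_X$, so that variable is $v$ by L2. We obtain

$$\sum_{X\ni v}\xi_X(v)-m_v\theta_v=0.\tag{9}$$

Applying $\lambda_{e^*}$ to equation $P$ gives

$$\sum_X\sum_{v\in X}\xi_X(v)^2-\sum_vm_v\theta_v^2=0.\tag{10}$$

Together, (9) and (10) imply $\sum_X\sum_{v\in X}(\xi_X(v)-\theta_v)^2=0$. So $\theta$ agrees with every $\xi_X$ and satisfies the CSP.

*Completeness.* Given a satisfying assignment, choose the corresponding options in the constraint and variable classes. Expand their contribution to equation $p$ of (8) by (6). The result is an integer combination of vectors $D_S$ with $S$ thin and $|S|\in\{1,2\}$.

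If $(S,p)$ is reserved, the coefficient of $D_S$ is the left side of (9) or (10), which is zero. The chosen digits in position $p$ have absolute values summing to at most $2Q\sum_vm_v$ if $p<P$, and to at most $2Q^2\sum_vm_v$ if $p=P$. The coefficients in (6) have absolute value at most $r$. So every other coefficient lies within the range of its slack class, which cancels it. ∎

## 6 Lower Bounds for Scattered KRA

It remains to lay out hard CSPs with many variables per layer. Two layers suffice for the bound under ETH.

**Theorem 13.** *Scattered KRA with two votes and unanimity width one is W[1]-hard parameterized by $r$. Under ETH, it has no $f(r)\,n^{o(r^2)}$ algorithm.*

*Proof.* Consider a $\kappa$-clique instance with $N$ vertices. By adding universal vertices, we may round $\kappa$ up to the next square $k^2$. Introduce variables $v_1,\dots,v_\kappa$ and $v'_1,\dots,v'_\kappa$ ranging over the vertices. Require $v_i$ and $v'_j$ to be equal if $i=j$, and adjacent otherwise. This CSP is satisfiable exactly when there is a $\kappa$-clique.

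Take $t=4$. Put the $v_i$ in layer $0$, on the $k^2$ pairs between rows $1$ and $2$. Put the $v'_j$ in layer $1$, on the pairs between rows $3$ and $4$. Each $S_X$ has exactly one point in each row, so this is a $(4,k,2)$-layout.

Apply Lemmas 12 and 4 with $r=\max\{290,6k+8\}$. The resulting election has at most $f(\kappa)N^6$ candidates, and $r^2=O(\kappa)$. Both claims follow from Theorem 1(a). ∎

To obtain the leading constant, every layer must use almost all pairs of rankings. We index each layer by a small set of rows that it leaves unused, and we place the neighbors of each variable in the rows unused by its layer. The next lemma does this evenly.

**Lemma 14.** *Fix $\Delta\ge1$, $h=2\Delta$ and $t\ge h+2$. A label is a pair $(I,Z)$ of disjoint subsets of $[t]$ with $|I|=2$ and $|Z|=h$. Let $\Lambda=\binom th\binom{t-h}2$ be the number of labels. Given an $N$-vertex graph of maximum degree at most $\Delta$, one can assign labels $(I_y,Z_y)$ to its vertices in polynomial time so that*

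1. *$I_{y'}\subseteq Z_y$ whenever $y$ and $y'$ are adjacent, and*
2. *each label is used at most $N/\Lambda+O(\sqrt N)$ times.*

*Proof.* Color the graph properly with $\Delta+1$ colors. Give each vertex $y$ an independent, uniformly random ordering $\sigma_y$ of $[t]$.

Process the colors in increasing order. Let $I_y$ consist of the first two elements of $\sigma_y$ that lie in no set $I_{y'}$ of a neighbor of smaller color. Adjacent vertices then have disjoint sets. Next, let $Z_y$ be the union of the sets $I_{y'}$ of all neighbors, filled up to size $h$ with the first further elements of $\sigma_y$ outside $I_y$. The first property always holds.

The procedure commutes with permutations of $[t]$, so the label of each vertex is uniformly distributed. That label depends only on the orderings within distance $\Delta+1$ of the vertex. It is therefore independent of all but a bounded number of the other labels. If $N_\lambda$ counts the uses of label $\lambda$, then $\Psi=\sum_\lambda(N_\lambda-N/\Lambda)^2$ has expectation $O(N)$.

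Finally, $\Psi$ is a sum of $O(N^2)$ terms, each depending on a bounded number of orderings. Its conditional expectations can thus be computed in polynomial time. Fixing the orderings one at a time without increasing the conditional expectation gives $\Psi=O(N)$, and hence the second property. ∎

**Theorem 15.** *Assume SETH. For every $\varepsilon>0$ there is an $r_0$ such that, for each fixed $r\ge r_0$, Scattered KRA with $r$ rankings cannot be solved in time*

$$O\big(n^{(1-\varepsilon)\binom r2}\big).$$

*For even $r$, this holds with two votes and unanimity width one. For odd $r$, it holds with twelve votes and unanimity width at most two.*

*Proof.* We may assume $\varepsilon<1$. Let $\eta=\varepsilon^2/3$, and choose $q$ so that $q$-SAT has no $O(2^{(1-\eta)N})$ algorithm. Take $\Delta$ from Theorem 1(b), and put $h=2\Delta$. For even $t\ge h+2$ and large even $r$, let

$$P=\binom th,\qquad\Lambda=P\binom{t-h}2,\qquad k=\Big\lfloor\frac{r-2}{t+2}\Big\rfloor-1 .$$

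For fixed $t$,

$$\lim_{r\to\infty}\frac{P+q+2}{\Lambda k^2}\binom r2=\frac{P+q+2}{P}\cdot\frac{(t+2)^2}{(t-h)(t-h-1)}.$$

The right side tends to $1$ as $t$ grows. We can therefore fix $t$ so that, for all sufficiently large even $r$,

$$\frac{P+q+2}{\Lambda k^2}\binom r2\le1+\varepsilon.\tag{11}$$

Fix such an $r\ge290$. Consider one of the formulas produced by Theorem 1(b). Join two Boolean variables if they share a clause, and apply Lemma 14 to this graph. Split the variables of each label into $k^2$ blocks, possibly empty, of size at most

$$\ell=\frac N{\Lambda k^2}+O(\sqrt N).$$

Each block becomes a CSP variable with domain size $Q=2^\ell$. Its value encodes a truth assignment to the block, and surplus bits are ignored. A clause constrains the blocks that it meets, and we merge constraints with the same scope. The CSP is satisfiable exactly when the formula is.

Index the $P$ layers by the $h$-subsets of $[t]$. Put the $k^2$ blocks with label $(I,Z)$ in layer $Z$, on the $k^2$ thin pairs between the two rows in $I$. This satisfies L1.

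To check L2, note that the variables of a clause are pairwise adjacent. Their sets $I$ are therefore disjoint, and $S_X$ is thin. If $v\in X$ has label $(I,Z)$, then all points of $S_X\setminus e(v)$ lie in rows of $Z$. The pairs of layer $Z$ avoid these rows, so $e(v)$ is the only one contained in $S_X$.

Lemmas 12 and 4 now give an equivalent two-voter instance asking for $r$ rankings. Lemmas 12, 3 and 5 give an equivalent twelve-voter instance asking for $r-1$ rankings. Both have $O(n_*)$ candidates, where $n_*=2^{(P+q+2)\ell}$. Both are constructed in time $n_*^cN^{O(1)}$ for an absolute constant $c$. We take $r$ large enough that $c\le(1-\varepsilon)\binom r2$.

Suppose that an algorithm as in the statement exists for $r$ or for $r-1$ rankings. By (11), it decides the sparse formula in time

$$n_*^{(1-\varepsilon)\binom r2}N^{O(1)}\le2^{(1-\varepsilon^2)N+O(\sqrt N)}.$$

Running it on all of the at most $2^{\eta N}$ formulas solves $q$-SAT in time $2^{(1-2\eta)N+O(\sqrt N)}$. This contradicts the choice of $q$. ∎

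Our instances have $s\le n$ and $\delta=d=0$, so the two theorems apply directly to (1).

**Corollary 16.** *Under ETH, Diverse-KRA has no algorithm running in time $f(w,r,\delta)\,s^{o(r^2)}(n+m+d)^{O(1)}$. Under SETH, it has none running in time $f(w,r,\delta)\,s^{(1-\varepsilon)\binom r2}(n+m+d)^{O(1)}$, for any fixed $\varepsilon>0$.*

The metric space of alternating rankings also occurs outside voting.

**Corollary 17.** *Consider deciding whether an unweighted $n$-vertex graph has $r$ solutions whose pairwise symmetric differences have at least a given size. The solutions may be*

1. *perfect matchings of a disjoint union of even cycles,*
2. *minimum vertex covers of a disjoint union of even cycles, or*
3. *edge sets of shortest paths between two given vertices in a graph of pathwidth two.*

*Each of these problems is W[1]-hard in $r$ and has no $f(r)n^{o(r^2)}$ algorithm under ETH. Under SETH, for every $\varepsilon>0$ and all sufficiently large $r$, none of them has an $O(n^{(1-\varepsilon)\binom r2})$ algorithm.*

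*Proof.* Replace path $i$ of Section 3 by a cycle of length $2a_i$. For the third problem, glue the cycles into a chain at antipodal vertices, and use the two ends of the chain as terminals. Sweeping along both sides of each cycle gives a path decomposition of width two.

In all three problems, each cycle independently offers two choices, at distance $2a_i$. Solutions thus correspond to alternating rankings, with all distances doubled. Use the threshold $2s$ and Lemma 3 in the proofs of Theorems 13 and 15. ∎

The following two remarks delimit the hardness.

**Remark 18.** In our two-voter elections, each candidate lies in at most two disputed pairs. If each candidate lies in at most one, Scattered KRA is fixed-parameter tractable in $r$ for any number of votes. Indeed, the disputed pairs can then be oriented independently, and the optimal rankings are those that follow the majority on every untied pair. They form a Hamming cube on the tied pairs. It suffices to decide how many tied pairs receive each of the $2^r$ orientation patterns. This is an integer program with $2^r$ variables, to which Lenstra's algorithm [16] applies.

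**Remark 19.** The lower bounds concern the exact threshold $s$. The election of Lemma 4 always has $r$ optimal rankings, with repetitions allowed, at pairwise distance at least $s-2^{r+1}$. This is trivial if $E<|\mathrm{Bal}|$. Otherwise, give each $x\in\mathrm{Bal}$ its own segment of $\lfloor E/|\mathrm{Bal}|\rfloor$ consecutive links, and discard the last link of each segment. On the rest of that segment, let ranking $j$ invert the odd links if $x_j=1$ and the even links otherwise. No two adjacent links are inverted, and every distance is at least $(E-2|\mathrm{Bal}|)\frac r{2(r-1)}\ge s-2^{r+1}$.

## 7 A Lower Bound for Solution Imperfection

We now turn to the factor $\delta^{O(r)}$ in (1). It is needed even when the rankings only have to be distinct and to reach a given sum of distances.

**Theorem 20.** *Diverse-KRA with three votes, unanimity width one, $s=1$, $\delta\le n$ and $d\le rn$ is W[1]-hard parameterized by $r$. Under ETH, it has no $f(r)\,n^{o(r)}$ algorithm. Both statements hold whether or not the rankings are required to extend the unanimity order.*

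*Proof.* Take a bin packing instance with $r\ge3$ bins of capacity $\delta\ge1$. We may assume that the total size is at most $r\delta$, and we add unit items until it equals $r\delta$. Build the paths of Section 3 from the item sizes, without scaling. Then $E=r\delta$ and $n\le2r\delta$. Use the votes $\alpha,\alpha,\beta$, and put $d=(r-1)E$.

The ranking $\alpha$ is optimal. The score of any other ranking exceeds the optimum by $1$ for each link, and by $3$ for each non-link, on which it differs from $\alpha$.

Consider $r$ rankings with excess at most $\delta$, and let $t_e$ of them differ from $\alpha$ on the pair $e$. The sum of their distances is $\sum_et_e(r-t_e)$. For links, we use the identity

$$t_e(r-t_e)=(r-2)t_e+1-(t_e-1)^2 .$$

For non-links, we use $t_e(r-t_e)\le3(r-2)t_e$, which is strict when $t_e\ge1$. Summing shows that the sum of distances is at most $(r-2)r\delta+E=d$. Equality holds exactly when $t_e=1$ on all links, $t_e=0$ on all non-links, and every ranking has excess $\delta$. In particular, equality forces all rankings to extend the unanimity order.

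Suppose that equality holds. The ranking that differs from $\alpha$ on an even link inverts that link. It cannot invert an adjacent odd link, so it differs from $\alpha$ there too. Hence, on each path, one ranking follows $\beta$ and all others follow $\alpha$. Putting each item into the bin of that ranking gives a packing in which every load is $\delta$.

Conversely, a packing defines $r$ alternating rankings in this way, and they attain equality. They are distinct because every bin is nonempty. The theorem now follows from Theorem 1(c). ∎

## 8 Conclusion

In this work, we have shown that, under SETH, tracking all pairwise distances is asymptotically optimal for finding scattered Kemeny rankings at bounded unanimity width. For an even number of rankings, this holds already for two almost identical votes. Under ETH, the exponents of both $s$ and $\delta$ in the algorithm of Arrighi et al. have the right order. The reduction needs only a solution space made of independent two-way choices of prescribed sizes, so it also applies to other problems with this structure.

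Three questions remain open. The first is the complexity of the two-voter problem at width one for odd $r$, where the counting argument of Lemma 4 no longer forces alternation. The second is the exact exponent for small $r$, about which our asymptotic bounds say nothing. The third is the leading constant in the exponent of $\delta$. By the reduction in Section 7, a SETH-tight bound for bin packing would carry over to this exponent.
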